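# A FOURTH-MOMENT CRITERION FOR THE GAUSSIAN ASSUMPTION IN HYPERSLAB PROJECTION AND RELATED ADAPTIVE FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of adaptive filters with error nonlinearities commonly assume a Gaussian a priori error. The Takahashi–Yamada steady-state formula for the *hyperslab projection algorithm (HSPA)* is one example. We give a criterion on the input for this assumption to be correct. The input is any deterministic sequence of regressors of comparable norms, and the stepsize need not be small. We treat normalized filters in i.i.d. noise whose nonlinearity has slope in $[0,\mu]$, $\mu<2$, and mean slope bounded away from zero. We prove that the assumption predicts the law of the a priori error, on average over time, whenever the impulse response and autocovariance of the linearized filter have vanishing normalized fourth-power sums. For constant-norm regressors in steady state, the condition reduces to one quantity computed from the linear NLMS algorithm, and it is sharp. In Gaussian noise, the Takahashi–Yamada formula gives the limiting time-averaged error for all stepsizes and widths *if and only if* this quantity tends to zero for all NLMS stepsizes.

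***Index Terms*—** Adaptive filters, Gaussian assumption, hyperslab, energy conservation relation, universality

## 1. INTRODUCTION

The energy conservation relation gives an exact balance for the error of an adaptive filter [2]. When the update is nonlinear, the balance cannot be solved without the law of the a priori error, and it is customary to take this law to be Gaussian [3, 4]. Takahashi and Yamada [1] obtained the steady-state mean-square error (MSE) of HSPA in this way; see [5] for a related analysis. Rigorous limit theorems are available for a vanishing stepsize at fixed filter length [6], and in high dimension for independent samples [7, 8]. Long delay lines are studied for the linear LMS algorithm in [9]. We know of no result that decides whether the assumption is right for a given input sequence at a fixed stepsize.

This paper gives such a criterion. For unit regressors $\boldsymbol z_0,\dots,\boldsymbol z_{n-1}$ and $\alpha\in(0,2)$, put

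$$\kappa_n(\alpha):=\frac1n\sum_{j<i}\Big[\boldsymbol z_i^\top(\boldsymbol I-\alpha\boldsymbol z_{i-1}\boldsymbol z_{i-1}^\top)\cdots(\boldsymbol I-\alpha\boldsymbol z_{j+1}\boldsymbol z_{j+1}^\top)\boldsymbol z_j\Big]^4. \tag{1}$$

Up to a factor, this is the time-averaged fourth cumulant of the a priori error of the *normalized least mean square (NLMS)* algorithm. On records much longer than the filter, $\kappa_n\to0$ makes the a priori error Gaussian, on time average, for a whole class of nonlinear filters (Theorem 2). The same condition is necessary for the formula of [1] to hold at all parameter values (Theorem 3). The question about nonlinear filters is thus equivalent to a question about a linear one. Theorem 2 is a special case of a result on entire learning curves (Theorem 1). No independence, stationarity, mixing or excitation condition is placed on the input.

Our approach splits the nonlinearity into a linear gain and an uncorrelated distortion, as in Bussgang's theorem [10], and solves the resulting feedback equation by iteration. Iterations whose nonlinearity has zero mean slope are known from approximate message passing [11]. The closest result there is due to Dudeja, Lu and Sen [12], who prove Gaussian limits for randomly signed deterministic matrices with entries $O(n^{-1/2+\epsilon})$. A necessary and sufficient condition cannot require such a rate. We work under the fourth-power condition alone by using Chatterjee's second-order Poincaré inequality [13], which was applied to fixed-design M-estimation in [14]. Energy conservation then shows that the iteration converges to the actual filter.

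## 2. PRELIMINARIES

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and nuclear norms. The entrywise product is $\circ$ and the semidefinite order is $\preceq$. A cross-covariance is $\mathrm{Cov}(\boldsymbol x,\boldsymbol x')$, while $\mathrm{Cov}[\boldsymbol x;\boldsymbol x']$ is the covariance of the stacked vector. The quadratic Wasserstein distance between laws is $W$, and $Z$ is an independent standard normal variable.

We consider a sequence of problems with record length $n\to\infty$. The filter length $N$, the input and the initial error may depend on $n$. The nonlinearity and the noise law do not. Constants $K$ are independent of $n$. Time averages are written $\langle a_i\rangle:=n^{-1}\sum_{i=0}^{n-1}a_i$. A limit holds for *typical* $i$ if it holds uniformly on a set of $n-o(n)$ indices.

### 2.2. Data Model and Algorithm

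The measurements are $d_i=\boldsymbol u_i^\top\boldsymbol w^{\rm o}+v_i$ with $\boldsymbol w^{\rm o}\in\mathbb R^N$. Put $\boldsymbol z_i:=\boldsymbol u_i/\|\boldsymbol u_i\|$.

**Algorithm 1.** From a deterministic $\boldsymbol w_0$, compute

$$\boldsymbol w_{i+1}=\boldsymbol w_i+g(e_i)\frac{\boldsymbol u_i}{\|\boldsymbol u_i\|^2},\qquad e_i:=d_i-\boldsymbol u_i^\top\boldsymbol w_i .$$

The weight error is $\widetilde{\boldsymbol w}_i:=\boldsymbol w^{\rm o}-\boldsymbol w_i$, and the a priori error is $e_i^{\rm a}:=\boldsymbol u_i^\top\widetilde{\boldsymbol w}_i$.

**Remark 1.** HSPA is the case $g(e)=\mu(e-f_\rho(e))$, where $f_\rho$ clips to $[-\rho,\rho]$. It is NLMS for $\rho=0$ and set-membership NLMS for $\mu=1$. A common scale factor of the regressors can be absorbed into the weights.

### 2.3. What the Gaussian Assumption Predicts

Pretend at every step that $\widetilde{\boldsymbol w}_i\sim\mathcal N(\boldsymbol m_i,\boldsymbol P_i)$, and propagate two moments exactly. Let $A_i\sim\mathcal N(\boldsymbol u_i^\top\boldsymbol m_i,\boldsymbol u_i^\top\boldsymbol P_i\boldsymbol u_i)$ be independent of $v_i$, and put

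$$\gamma_i:=\mathrm Eg(A_i+v_i),\quad \alpha_i:=\mathrm Eg'(A_i+v_i),\quad \nu_i:=\frac{\mathrm{Var}\,g(A_i+v_i)-\alpha_i^2\,\mathrm{Var}A_i}{\|\boldsymbol u_i\|^2}.$$

With $\boldsymbol T_i:=\boldsymbol I-\alpha_i\boldsymbol z_i\boldsymbol z_i^\top$, the prediction is defined by

$$\boldsymbol m_{i+1}=\boldsymbol m_i-\gamma_i\boldsymbol z_i/\|\boldsymbol u_i\|,\qquad \boldsymbol P_{i+1}=\boldsymbol T_i\boldsymbol P_i\boldsymbol T_i+\nu_i\boldsymbol z_i\boldsymbol z_i^\top. \tag{2}$$

The *linearized filter* is

$$\boldsymbol y_{i+1}=\boldsymbol T_i\boldsymbol y_i+\delta_i\boldsymbol z_i,\qquad b_i=\boldsymbol z_i^\top\boldsymbol y_i. \tag{3}$$

Let $\boldsymbol\Phi_{i,j}:=\boldsymbol T_{i-1}\cdots\boldsymbol T_j$, with $\boldsymbol\Phi_{i,i}=\boldsymbol I$. Then $\boldsymbol b=\boldsymbol Y\boldsymbol y_0+\boldsymbol C\boldsymbol\delta$. Here $\boldsymbol Y$ has rows $\boldsymbol z_i^\top\boldsymbol\Phi_{i,0}$, and the impulse response $\boldsymbol C$ is strictly lower triangular with $C_{ij}=\boldsymbol z_i^\top\boldsymbol\Phi_{i,j+1}\boldsymbol z_j$. With $\boldsymbol V:=\mathrm{diag}(\nu_i)$, the predicted autocovariance is

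$$\boldsymbol S:=\boldsymbol Y\boldsymbol P_0\boldsymbol Y^\top+\boldsymbol C\boldsymbol V\boldsymbol C^\top,\qquad S_{ij}=\boldsymbol z_i^\top\boldsymbol\Phi_{i,j}\boldsymbol P_j\boldsymbol z_j\quad(j\le i).$$

### 2.4. Gaussian Tools

Let $F$ be a function of a standard Gaussian vector $\boldsymbol\omega$.

- *Poincaré inequalities* [15]. $\mathrm{Var}F\le\mathrm E\|\nabla F\|^2$ and $\mathrm E|F-\mathrm EF|^4\le K\,\mathrm E\|\nabla F\|^4$.
- *Second-order inequality* [13, Theorem 2.2]. Let $F\in C^2$ with $\mathrm EF^4<\infty$. Its total variation distance from the normal law of equal mean and variance is at most $2\sqrt5\,(\mathrm E\|\nabla F\|^4\,\mathrm E\|\nabla^2F\|^4)^{1/4}/\mathrm{Var}F$.
- *Price's theorem and Mehler's formula.* Let $A,B$ be jointly Gaussian with covariance $t$. Then $\partial_t\mathrm E[\phi(A)\psi(B)]=\mathrm E[\phi'(A)\psi'(B)]$ for Lipschitz $\phi,\psi$. For square-integrable $\phi,\psi$, one has $\mathrm E[\phi(A)\psi(B)]=\sum_m\mathrm E\phi^{(m)}(A)\,\mathrm E\psi^{(m)}(B)\,t^m/m!$, with distributional derivatives.
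- *Powers–Størmer inequality* [16]. $\|\boldsymbol A^{1/2}-\boldsymbol B^{1/2}\|_F^2\le\|\boldsymbol A-\boldsymbol B\|_1$ for $\boldsymbol A,\boldsymbol B\succeq0$. Hence $\mathcal N(0,\boldsymbol A)$ and $\mathcal N(0,\boldsymbol B)$ can be coupled with mean-square distance at most $\|\boldsymbol A-\boldsymbol B\|_1$.

## 3. PERFORMANCE ANALYSIS

**Table 1.** Assumptions. Items (a) and (b) hold throughout.

| | |
|---|---|
| (a) | The noise is i.i.d. with a density, mean zero and variance $\sigma^2<\infty$. The input is deterministic. |
| (b) | $g$ is Lipschitz, $0\le g'\le\mu<2$, and $\mathrm Eg'(a+v_i)\ge\theta>0$ for all $a\in\mathbb R$. |
| (c) | For a constant $R$, $1/R\le\Vert\boldsymbol u_i\Vert\le R$ and $0\preceq\boldsymbol P_0\preceq R\boldsymbol I$. Also $\Vert\widetilde{\boldsymbol w}_0-\boldsymbol m_0\Vert^2+\mathrm{tr}\boldsymbol P_0=o(n)$. |
| (d) | $\sum_{j<i}(C_{ij}^4+S_{ij}^4)=o(n)$. |
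| (e) | $\Vert\boldsymbol u_i\Vert=1$ and $N+\Vert\widetilde{\boldsymbol w}_0\Vert^2=o(n)$. |

HSPA satisfies (b) unless the noise is confined to an interval of length $2\rho$. The initial conditions in (c) always hold for $\boldsymbol m_0=\widetilde{\boldsymbol w}_0$ and $\boldsymbol P_0=0$. Item (e) is used only for the steady state.

We use energy conservation in the following form.

**Lemma 1.** *Let $\boldsymbol y_{i+1}=\boldsymbol y_i-(\theta_ib_i-\delta_i)\boldsymbol z_i$ with $b_i=\boldsymbol z_i^\top\boldsymbol y_i$. Suppose that $\boldsymbol y_i$ is $\mathcal F_i$-measurable, $0\le\theta_i\le\mu$, and $\mathrm E[\theta_i|\mathcal F_i]\ge\theta$. Then $\mathrm E\|\boldsymbol b\|^2\le K(\mathrm E\|\boldsymbol y_0\|^2+\mathrm E\|\boldsymbol\delta\|^2)$, where $K$ depends only on $\mu$ and $\theta$.*

*Proof.* Only the component along $\boldsymbol z_i$ changes, so

$$\|\boldsymbol y_{i+1}\|^2-\|\boldsymbol y_i\|^2=((1-\theta_i)b_i+\delta_i)^2-b_i^2\le-(2-\mu)\theta_ib_i^2+2|b_i\delta_i|+\delta_i^2 .$$

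Take expectations, absorb the cross term by Young's inequality, and sum. ∎

Taking $\theta_i=\alpha_i$ gives $\|\boldsymbol C\|,\|\boldsymbol Y\|\le K$. Put $\beta_i:=\alpha_i(2-\alpha_i)\ge\theta(2-\mu)$. Since $\boldsymbol T_i^2=\boldsymbol I-\beta_i\boldsymbol z_i\boldsymbol z_i^\top$, telescoping gives

$$\sum_{j<i}\beta_j\boldsymbol\Phi_{i,j+1}\boldsymbol z_j\boldsymbol z_j^\top\boldsymbol\Phi_{i,j+1}^\top\preceq\boldsymbol I,\qquad \sum_{i\ge j}\beta_i(\boldsymbol z_i^\top\boldsymbol\Phi_{i,j}\boldsymbol y)^2\le\|\boldsymbol y\|^2. \tag{4}$$

The first sum is over $j$ and the second over $i$. In particular, $\sum_i\beta_iC_{ij}^2\le1$.

### 3.1. Centered Iterations

Call a possibly random $n\times n$ matrix $\boldsymbol M$ *diffuse* if $\|\boldsymbol M\|\le K$ surely and $\mathrm E\sum_{i,j}M_{ij}^4=o(n)$. Then $\mathrm E\max_jM_{ij}^4\to0$ for typical $i$. Diffuseness is preserved by sums, by expectation, and by multiplication with bounded diagonal matrices. A bounded deterministic matrix is diffuse if $\|\boldsymbol M\|_F^2=o(n)$, or if $M_{ij}\to0$ for typical $i$ and $j$.

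Call $F(\boldsymbol\omega)\in C^2$ *almost linear* if $\mathrm EF=0$, $\|\nabla F\|\le K$ and $\mathrm E\|\nabla^2F\|^4\to0$. A vector made of a fixed number of almost linear variables is at $W$-distance $o(1)$ from the Gaussian vector with the same covariance. To see this, pass to a subsequence along which the covariances converge. Every linear combination either has vanishing variance or is asymptotically normal by the second-order inequality. Fourth moments are bounded, so weak convergence gives convergence in $W$.

Let $\boldsymbol\omega\in\mathbb R^n$. For a fixed number of steps, consider

$$\boldsymbol x^0=0,\qquad \xi_i^k=h_i^k(x_i^k,\omega_i),\qquad \boldsymbol x^{k+1}=\boldsymbol C\boldsymbol\xi^k. \tag{5}$$

Let $(\boldsymbol X^k)_k$ be centered and jointly Gaussian, with the covariances of $(\boldsymbol x^k)_k$, and independent of $\boldsymbol\omega$. Put $\Xi_i^k:=h_i^k(X_i^k,\omega_i)$.

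**Lemma 2.** *Let $\boldsymbol C$ be deterministic and diffuse. Let $h_i^k\in C^2$ have first and second derivatives bounded by $K$, and suppose that*

$$\mathrm E\,h_i^k(x_i^k,\omega_i)=\mathrm E\,\partial_1h_i^k(x_i^k,\omega_i)=0. \tag{6}$$

*Then for all $k,l$:*

1. *$W\big((x_i^k,\omega_i),(X_i^k,\omega_i)\big)\to0$ for typical $i$.*
2. *$\|\mathrm{Cov}(\boldsymbol\xi^k,\boldsymbol\xi^l)-\mathrm{Cov}(\boldsymbol\Xi^k,\boldsymbol\Xi^l)\|_F^2=o(n)$.*

*Proof.* Let $\boldsymbol\Delta^k$ and $\boldsymbol B^k$ be the diagonal matrices with entries $\partial_1h_i^k$ and $\partial_2h_i^k$, evaluated at $(x_i^k,\omega_i)$. Put $\boldsymbol G^{k,k}:=\boldsymbol I$ and $\boldsymbol G^{k,l}:=\boldsymbol\Delta^k\boldsymbol C\cdots\boldsymbol\Delta^{l+1}\boldsymbol C$ for $l<k$. The Jacobian

$$\nabla\boldsymbol\xi^k=\sum_{l\le k}\boldsymbol G^{k,l}\boldsymbol B^l \tag{7}$$

is bounded in norm. By the Poincaré inequality, so are all covariance matrices below. For the derivative $\partial$ in any unit direction, we have $\|\partial\boldsymbol\Delta^k\|_F,\|\partial\boldsymbol B^k\|_F\le K$. For deterministic $\boldsymbol A$,

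$$\partial(\boldsymbol A\boldsymbol G^{k,l})=\sum_{r=l+1}^k(\boldsymbol A\boldsymbol G^{k,r})(\partial\boldsymbol\Delta^r)(\boldsymbol C\boldsymbol G^{r-1,l}). \tag{8}$$

*Step 1: $\boldsymbol A\boldsymbol G^{k,l}$ is diffuse for every deterministic diffuse $\boldsymbol A$.* We use induction on $k$. The case $l=k$ is trivial. For $l<k$, (8) and the Cauchy–Schwarz inequality give

$$\|\nabla(\boldsymbol A\boldsymbol G^{k,l})_{ij}\|^2\le K\sum_r\sum_p(\boldsymbol A\boldsymbol G^{k,r})_{ip}^2(\boldsymbol C\boldsymbol G^{r-1,l})_{pj}^2 .$$

The sum over $p$ is an entry of a product of two entrywise squares. Since $\|\boldsymbol M\circ\boldsymbol M\|\le\|\boldsymbol M\|^2$, the induction hypothesis gives

$$\mathrm E\sum_{i,j}\|\nabla(\boldsymbol A\boldsymbol G^{k,l})_{ij}\|^4\le K\sum_r\mathrm E\sum_{p,j}(\boldsymbol C\boldsymbol G^{r-1,l})_{pj}^4=o(n).$$

By the fourth-moment Poincaré inequality, $\boldsymbol A\boldsymbol G^{k,l}$ minus its mean is diffuse.

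The mean is $\boldsymbol A\,\mathrm E[\boldsymbol\Delta^k\boldsymbol M]$ with $\boldsymbol M:=\boldsymbol C\boldsymbol G^{k-1,l}$. For every deterministic unit vector $\boldsymbol y$, (8) gives

$$\|\nabla(\boldsymbol M\boldsymbol y)_i\|\le K\sum_r\max_p|(\boldsymbol C\boldsymbol G^{k-1,r})_{ip}| .$$

Hence $\mathrm{Var}(\boldsymbol M\boldsymbol y)_i\to0$ for typical $i$, uniformly in $\boldsymbol y$. Since $\mathrm E\Delta^k_{ii}=0$, also $\mathrm E[\Delta_{ii}^k(\boldsymbol M\boldsymbol y)_i]\to0$ uniformly in $\boldsymbol y$. Thus the typical row of $\mathrm E[\boldsymbol\Delta^k\boldsymbol M]$ has norm $o(1)$. The mean therefore has squared Frobenius norm $o(n)$, which completes the induction.

*Step 2: joint normality.* By (7) and Step 1, $\nabla(\boldsymbol A\boldsymbol\xi^k)$ is diffuse. By (7) and (8),

$$\|\nabla^2(\boldsymbol A\boldsymbol\xi^k)_i\|\le K\sum_{r\le k}\max_p|(\boldsymbol A\boldsymbol G^{k,r})_{ip}| .$$

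So $(\boldsymbol A\boldsymbol\xi^k)_i$ is almost linear for typical $i$. For such $i$, integration by parts also gives

$$\max_j\big|\mathrm E[\omega_j(\boldsymbol A\boldsymbol\xi^k)_i]\big|\to0. \tag{9}$$

Take $\boldsymbol A=\boldsymbol C$. For typical $i,j$, the vector $(x_i^k,x_j^l,\omega_i,\omega_j)$ is then at $W$-distance $o(1)$ from $(X_i^k,X_j^l,\omega_i,\omega_j)$. This proves the first claim.

*Step 3: covariances.* Let $\boldsymbol\Gamma$ and $\widehat{\boldsymbol\Gamma}$ be the two matrices in the second claim, and put $\boldsymbol A:=\boldsymbol\Gamma-\widehat{\boldsymbol\Gamma}$. By Step 2, $A_{ij}\to0$ for typical $i,j$. So $\boldsymbol A$ is diffuse, and Step 2 applies to this $\boldsymbol A$ too. With $F_i:=(\boldsymbol A\boldsymbol\xi^l)_i$,

$$\|\boldsymbol A\|_F^2=\sum_i\Big(\mathrm E[\xi_i^kF_i]-\sum_jA_{ij}\widehat\Gamma_{ij}\Big).$$

The summands are bounded, so it suffices to show that they vanish for typical $i$. The triple $(x_i^k,\omega_i,F_i)$ is asymptotically Gaussian. Integration by parts, (6) and (9) give

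$$\mathrm E[\xi_i^kF_i]=\mathrm E\Delta_{ii}^k\,\mathrm E[x_i^kF_i]+\mathrm EB^k_{ii}\,\mathrm E[\omega_iF_i]+o(1)=o(1).$$

Next put $\boldsymbol Q:=\mathrm{Cov}(\boldsymbol X^k,\boldsymbol X^l)$ and $\epsilon_i:=\mathrm E\,\partial_1h_i^k(X_i^k,\omega_i)$. By the first claim, $\epsilon_i\to0$ for typical $i$. For $j\ne i$, two applications of Price's theorem give $|\widehat\Gamma_{ij}|\le K|\epsilon_iQ_{ij}|+KQ_{ij}^2$. Hence

$$\sum_j|A_{ij}\widehat\Gamma_{ij}|\le K|\epsilon_i|+K\max_j|A_{ij}|\to0 .\qquad∎$$

### 3.2. The Learning Curve

Assume (a)–(d), so that $\boldsymbol C$ is diffuse. Write $v_i=v(\omega_i)$ by the quantile transformation, and define the distortion

$$h_i(x,\omega):=\alpha_ix-\frac{g\big(\boldsymbol u_i^\top\boldsymbol m_i+\|\boldsymbol u_i\|x+v(\omega)\big)-\gamma_i}{\|\boldsymbol u_i\|}.$$

It is 2-Lipschitz in $x$, and we write $\dot h_i:=\partial_1h_i$. The centered errors $x_i:=\boldsymbol z_i^\top(\widetilde{\boldsymbol w}_i-\boldsymbol m_i)$ are exactly the output of (3) driven by $\delta_i=h_i(x_i,\omega_i)$.

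Let $\boldsymbol X\sim\mathcal N(0,\boldsymbol S)$ be independent of $\boldsymbol\omega$. At the argument $(X_i,\omega_i)$,

$$\mathrm Eh_i=\mathrm E\dot h_i=0,\qquad \mathrm Eh_i^2=\nu_i,\qquad \mathrm E\dot h_i^2\le\alpha_i(\mu-\alpha_i)\le\tfrac\mu2\beta_i. \tag{10}$$

Conditioning on $\omega_i$ and using the Poincaré inequality gives $\nu_i\le\frac\mu2\beta_iS_{ii}+\mu^2\sigma^2R^2$. Thus (2) preserves the bound $\boldsymbol P_i\preceq K\boldsymbol I$ when $K$ is large. It follows that $\|\boldsymbol V\|,\|\boldsymbol S\|\le K$. Also, $\|\boldsymbol S-\boldsymbol C\boldsymbol V\boldsymbol C^\top\|_1=o(n)$ by (c).

We first show that the feedback map contracts Gaussian pairs. For $0\preceq\boldsymbol H\preceq2\boldsymbol S$, let $(\boldsymbol X,\boldsymbol X')$ be centered Gaussian, independent of $\boldsymbol\omega$, with covariance

$$\boldsymbol\Sigma(\boldsymbol H):=\begin{pmatrix}\boldsymbol S&\boldsymbol S-\boldsymbol H\\ \boldsymbol S-\boldsymbol H&\boldsymbol S\end{pmatrix}.$$

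Write $\boldsymbol h(\boldsymbol X):=(h_i(X_i,\omega_i))_i$.

**Lemma 3.** *There is $\boldsymbol H^+$ with $0\preceq\boldsymbol H^+\preceq2\boldsymbol S$ such that*

$$\|\mathrm{Cov}[\boldsymbol C\boldsymbol h(\boldsymbol X);\boldsymbol C\boldsymbol h(\boldsymbol X')]-\boldsymbol\Sigma(\boldsymbol H^+)\|_1=o(n),\qquad \langle\beta_iH^+_{ii}\rangle\le\tfrac\mu2\langle\beta_iH_{ii}\rangle+o(1).$$

*Proof.* Let $\varrho_{ij}$ be the correlation coefficient of $X_i$ and $X_j$, taken as zero if a variance vanishes. We claim that

$$\sum_{i\ne j}H_{ij}^2\varrho_{ij}^2=o(n). \tag{11}$$

Indeed, $\sum_jH_{ij}^2\le KS_{ii}$, so pairs with $\min(S_{ii},S_{jj})\le\epsilon$ contribute at most $K\epsilon n$. The other pairs contribute at most $K\epsilon^{-2}\sum_i\max_{j\ne i}S_{ij}^2$, which is $o(n)$ by (d).

For $i\ne j$, average over $\omega_i,\omega_j$ and apply Mehler's formula and (10). This gives

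$$|\mathrm Eh_ih_j|\le K|S_{ij}\varrho_{ij}|,\qquad |\mathrm E\dot h_i\dot h_j|\le K|\varrho_{ij}| .$$

By (11) with $\boldsymbol H=\boldsymbol S$, we get $\|\mathrm{Cov}\,\boldsymbol h(\boldsymbol X)-\boldsymbol V\|_F^2=o(n)$. Since $\|\cdot\|_1\le\sqrt n\|\cdot\|_F$, the matrix $\boldsymbol S':=\mathrm{Cov}\,\boldsymbol C\boldsymbol h(\boldsymbol X)$ satisfies $\|\boldsymbol S'-\boldsymbol S\|_1=o(n)$.

Let $\boldsymbol M_\tau:=\mathrm E[\dot{\boldsymbol h}(\boldsymbol X)\dot{\boldsymbol h}(\boldsymbol X')^\top]$, computed under the covariance $\boldsymbol\Sigma(\tau\boldsymbol H)$. The pair is exchangeable, so $\boldsymbol M_0-\boldsymbol M_\tau$ is half the covariance of $\dot{\boldsymbol h}(\boldsymbol X)-\dot{\boldsymbol h}(\boldsymbol X')$. It is therefore positive semidefinite. Price's theorem and the Schur product theorem yield

$$\tfrac12\mathrm{Cov}\big(\boldsymbol h(\boldsymbol X)-\boldsymbol h(\boldsymbol X')\big)=\int_0^1\boldsymbol H\circ\boldsymbol M_\tau\,d\tau\preceq\boldsymbol H\circ\boldsymbol M_0 .$$

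By (11), the off-diagonal part of the last matrix has nuclear norm $o(n)$. Put $\boldsymbol H':=\frac12\mathrm{Cov}(\boldsymbol C\boldsymbol h(\boldsymbol X)-\boldsymbol C\boldsymbol h(\boldsymbol X'))$. By (10) and (4),

$$\sum_i\beta_iH'_{ii}\le\sum_j\tfrac\mu2\beta_jH_{jj}\sum_i\beta_iC_{ij}^2+o(n)\le\tfrac\mu2\sum_j\beta_jH_{jj}+o(n).$$

The covariance in the lemma has the block form of $\boldsymbol\Sigma$, with $\boldsymbol S',\boldsymbol H'$ in place of $\boldsymbol S,\boldsymbol H$. Write $\boldsymbol H'=\boldsymbol S'^{1/2}\boldsymbol D\boldsymbol S'^{1/2}$ with $0\preceq\boldsymbol D\preceq2\boldsymbol I$, and set $\boldsymbol H^+:=\boldsymbol S^{1/2}\boldsymbol D\boldsymbol S^{1/2}$. The Powers–Størmer inequality gives $\|\boldsymbol H^+-\boldsymbol H'\|_1=o(n)$. ∎

*A smooth iteration.* Fix $\eta\in(0,1)$. Let $g_\eta$ be a mollification of $g$ with $|g_\eta-g|\le\eta$. Choose $v_\eta\in C_c^\infty$ with $\mathrm E|v_\eta(\omega_i)-v(\omega_i)|^2\le\eta^2$. Let $\hat h_i$ be $h_i$ with $g,v$ replaced by $g_\eta,v_\eta$. Run (5) with

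$$h_i^0(x,\omega):=\sqrt{\nu_i}\,\omega,\qquad h_i^k(x,\omega):=\hat h_i(x,\omega)-p_i^k-q_i^kx\quad(k\ge1),$$

where $p_i^k:=\mathrm E\hat h_i(x_i^k,\omega_i)$ and $q_i^k:=\mathrm E\,\partial_1\hat h_i(x_i^k,\omega_i)$. Then (6) holds and Lemma 2 applies.

For random vectors, write $\boldsymbol x\approx\boldsymbol x'$ if $\lim_{\eta\to0}\limsup_n\mathrm E\|\boldsymbol x-\boldsymbol x'\|^2/n=0$. For matrices, use the same symbol with the nuclear norm in place of $\mathrm E\|\cdot\|^2$. For vectors with second moments $O(n)$, the first relation implies the second for their covariances.

Suppose that $k\ge1$ and $\boldsymbol X^k\approx\boldsymbol X\sim\mathcal N(0,\boldsymbol S)$. We claim that

$$\boldsymbol\Xi^k\approx\boldsymbol h(\boldsymbol X),\qquad \boldsymbol\xi^k\approx\boldsymbol h(\boldsymbol x^k). \tag{12}$$

Let $s_i^2:=\mathrm{Var}\,x_i^k$. By the first part of Lemma 2, for typical $i$,

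$$p_i^k=\mathrm E\hat h_i(s_iZ,\omega_i)+o(1),\qquad s_iq_i^k=\mathrm E[Z\hat h_i(s_iZ,\omega_i)]+o(1).$$

By (10), both expectations are at most $K(\eta+|s_i-\sqrt{S_{ii}}|)$ in absolute value, with $K$ independent of $\eta$. The correction $p_i^k+q_i^kx$ is therefore negligible in the sense of $\approx$, and (12) follows.

We now show by induction that there are $0\preceq\boldsymbol H_k\preceq2\boldsymbol S$, independent of $\eta$, with

$$\mathrm{Cov}[\boldsymbol x^k;\boldsymbol x^{k+1}]\approx\boldsymbol\Sigma(\boldsymbol H_k),\qquad \langle\beta_i(\boldsymbol H_k)_{ii}\rangle\le K(\mu/2)^k+o(1). \tag{13}$$

Here $K$ does not depend on $k$.

For $k=1$, we have $\mathrm{Cov}\,\boldsymbol x^1=\boldsymbol C\boldsymbol V\boldsymbol C^\top\approx\boldsymbol S$, so (12) applies after a coupling. Lemma 2 gives $\mathrm{Cov}[\boldsymbol\xi^0;\boldsymbol\xi^1]\approx\mathrm{Cov}[\boldsymbol V^{1/2}\boldsymbol\omega;\boldsymbol h(\boldsymbol X)]$. Both diagonal blocks of this matrix are $\approx\boldsymbol V$. Its cross block is a diagonal matrix between $-\boldsymbol V$ and $\boldsymbol V$. Multiplying by $\boldsymbol C$ and repeating the last paragraph of the proof of Lemma 3 gives $\boldsymbol H_1$.

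Given (13) at $k$, couple $(\boldsymbol X^k,\boldsymbol X^{k+1})\approx(\boldsymbol X,\boldsymbol X')$, where the latter pair has covariance $\boldsymbol\Sigma(\boldsymbol H_k)$. Lemma 2 and (12) give $\mathrm{Cov}[\boldsymbol\xi^k;\boldsymbol\xi^{k+1}]\approx\mathrm{Cov}[\boldsymbol h(\boldsymbol X);\boldsymbol h(\boldsymbol X')]$. Lemma 3 then gives (13) at $k+1$.

*Comparison with the filter.* Let $\boldsymbol y_i'$ be the state of (3), started at zero and driven by $\boldsymbol\xi^k$. Its output is $\boldsymbol x^{k+1}$. Since $\boldsymbol C$ is strictly lower triangular, $\boldsymbol y_i'$ depends only on $\omega_0,\dots,\omega_{i-1}$.

The difference $\boldsymbol y_i:=\widetilde{\boldsymbol w}_i-\boldsymbol m_i-\boldsymbol y_i'$ obeys the recursion of Lemma 1 with

$$\boldsymbol b=\boldsymbol x-\boldsymbol x^{k+1},\qquad \boldsymbol\delta=\boldsymbol h(\boldsymbol x^{k+1})-\boldsymbol\xi^k .$$

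Here $\theta_i$ is a difference quotient of $g$, set to $\theta$ when $b_i=0$. By (b), its conditional mean is at least $\theta$. By (12), $\boldsymbol\delta\approx\boldsymbol h(\boldsymbol x^{k+1})-\boldsymbol h(\boldsymbol x^k)$. Lemma 1, (c) and (13) now give

$$\limsup_{\eta\to0}\limsup_{n\to\infty}\big\langle\mathrm E|x_i-x_i^{k+1}|^2\big\rangle\le K(\mu/2)^k .$$

In the same iterated limit, Lemma 2 and (13) give $\langle W^2(x_i^{k+1},\sqrt{S_{ii}}Z)\rangle\to0$. Finally, $e_i^{\rm a}=\boldsymbol u_i^\top\boldsymbol m_i+\|\boldsymbol u_i\|x_i$. Letting $k\to\infty$ proves the following result.

**Theorem 1.** *Under (a)–(d) in Table 1, the a priori error of Algorithm 1 satisfies*

$$\Big\langle W^2\big(e_i^{\rm a},\ \mathcal N(\boldsymbol u_i^\top\boldsymbol m_i,\ \boldsymbol u_i^\top\boldsymbol P_i\boldsymbol u_i)\big)\Big\rangle\to0,$$

*where $\boldsymbol m_i$ and $\boldsymbol P_i$ are given by (2).*

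The hypothesis involves only the deterministic recursion (2). With $\boldsymbol m_0=\widetilde{\boldsymbol w}_0$ and $\boldsymbol P_0=0$, no relation between $N$ and $n$ is required, so the transient is included.

### 3.3. The Steady State

Let $g$ be odd and the noise symmetric. The usual energy balance under the Gaussian assumption is

$$\mathrm E\,g(\sqrt\zeta Z+v_i)^2=2\alpha\zeta,\qquad \alpha:=\mathrm E\,g'(\sqrt\zeta Z+v_i). \tag{14}$$

A root $\zeta>0$ exists. Indeed, the right side minus the left side is continuous in $\zeta$ and negative at zero. By the inequality in the proof of Lemma 1, it is at least $\theta(2-\mu)\zeta-K(1+\sqrt\zeta)$.

For HSPA in Gaussian noise, put $J:=\zeta+\sigma^2$. Then (14) is the formula of [1, Theorem 1]:

$$J=\frac{2\sigma^2+\mu\rho^2}{2-\mu}-\frac{\mu\rho}{2-\mu}\sqrt{\frac{2J}\pi}\,\frac{\exp(-\rho^2/2J)}{1-\mathrm{erf}(\rho/\sqrt{2J})}. \tag{15}$$

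Assume (e), and start (2) from $\boldsymbol m_0=0$ and $\boldsymbol P_0=\zeta\boldsymbol I$. Then (c) holds. By induction, $\gamma_i=0$, $\alpha_i=\alpha$, $\nu_i=\alpha(2-\alpha)\zeta$ and $\boldsymbol P_i=\zeta\boldsymbol I$. Moreover, $S_{ij}=\zeta(1-\alpha)C_{ij}$ for $j<i$. So (d) reduces to $\kappa_n(\alpha)\to0$, and Theorem 1 gives the next result.

**Theorem 2.** *Assume (a), (b) and (e), with $g$ odd and the noise symmetric. Let $(\zeta,\alpha)$ solve (14). If $\kappa_n(\alpha)\to0$, then*

$$\big\langle W^2(e_i^{\rm a},\mathcal N(0,\zeta))\big\rangle\to0\qquad\text{and}\qquad\langle\mathrm E|e_i|^2\rangle\to\zeta+\sigma^2 .$$

**Remark 2.** Section 4 provides inputs with $\kappa_n(\alpha)\to0$ for every $\alpha$. For these, two different roots of (14) would give two different limits. The root is therefore unique.

### 3.4. Necessity of the Criterion

Consider HSPA in Gaussian noise under (e), scaled so that $\sigma=1$. Fix $\mu\in(0,8/5)$. Write $a_i:=e_i^{\rm a}$, $\zeta_n:=\langle\mathrm Ea_i^2\rangle$ and $\zeta_*:=\mu/(2-\mu)$. In this subsection, $\boldsymbol C$ and $\boldsymbol Y$ are formed with $\alpha_i\equiv\mu$.

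Terms $O(\cdot)$ refer to $\rho\to0$, with constants depending only on $\mu$. Terms $o(1)$ refer to $n\to\infty$ at fixed $\rho$. Both are uniform over the regressors.

*The exact balance.* Put $Q(a):=\mu^{-1}\mathrm E[2ag(a+v_i)-g(a+v_i)^2]$. Then

$$\mu\,\mathrm EQ(a_i)=\mathrm E\|\widetilde{\boldsymbol w}_i\|^2-\mathrm E\|\widetilde{\boldsymbol w}_{i+1}\|^2 .$$

For two runs with differences denoted by $\Delta$, there is $\theta_i\in[0,\mu]$ with

$$\|\Delta\widetilde{\boldsymbol w}_{i+1}\|^2-\|\Delta\widetilde{\boldsymbol w}_i\|^2=-\theta_i(2-\theta_i)(\Delta e_i)^2+2\theta_i\Delta e_i\Delta v_i\le\zeta_*(\Delta v_i)^2 .$$

So $\widetilde{\boldsymbol w}_n$ is 1-Lipschitz in $\widetilde{\boldsymbol w}_0$ and $\sqrt{\zeta_*}$-Lipschitz in the noise. It is odd in the noise when $\widetilde{\boldsymbol w}_0=0$. The Poincaré inequality gives $\mathrm E\|\widetilde{\boldsymbol w}_n\|^2\le2\|\widetilde{\boldsymbol w}_0\|^2+2N\zeta_*=o(n)$. Together with (14), this yields

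$$\langle\mathrm EQ(a_i)\rangle=o(1),\qquad \mathrm EQ(\sqrt\zeta Z)=0. \tag{16}$$

*Expansion in the width.* Let $p(a):=\mathrm E|a+v_i|$ and $\phi(a):=ap'(a)-\mu p(a)$. The function $f_\rho-\rho\,\mathrm{sgn}$ is odd, bounded by $\rho$, and supported in $[-\rho,\rho]$. Therefore

$$Q(a)=(2-\mu)a^2-\mu-\mu\rho^2-2\rho\phi(a)+O\big(\rho^3(1+|a|)\big).$$

As $\phi$ grows at most linearly, (16) gives $\zeta=\zeta_*+O(\rho)$. Write $\phi(a)=\lambda a^2+\psi(a)$, choosing $\lambda$ so that $\mathrm E\psi''(\sqrt{\zeta_*}Z)=0$. Since $\psi''$ is bounded, $\mathrm E\psi(\sqrt\zeta Z)=\mathrm E\psi(\sqrt{\zeta_*}Z)+O(\rho^2)$. By Lemma 1, $\zeta_n$ is bounded. Subtracting the two relations in (16), we get

$$(2-\mu-2\rho\lambda)(\zeta_n-\zeta)=2\rho\big(\langle\mathrm E\psi(a_i)\rangle-\mathrm E\psi(\sqrt{\zeta_*}Z)\big)+O(\rho^3)+o(1). \tag{17}$$

*Comparison with NLMS.* Run NLMS with stepsize $\mu$ on the same noise, from an independent initial error $\widetilde{\boldsymbol w}_0^*\sim\mathcal N(0,\zeta_*\boldsymbol I)$. Its errors $a_i^*$ and $e_i^*=a_i^*+v_i$ are centered and jointly Gaussian, with

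$$\mathrm{Var}\,a_i^*=\zeta_*,\qquad \mathrm E[a_i^*e_j^*]=((1-\mu)\zeta_*-\mu)C_{ij}=-\zeta_*C_{ij}\quad(j<i).$$

Moreover, $\boldsymbol a-\boldsymbol a^*=\boldsymbol Y(\widetilde{\boldsymbol w}_0-\widetilde{\boldsymbol w}_0^*)+\mu\boldsymbol Cf_\rho(\boldsymbol e)$. In the norm $(\mathrm E\|\cdot\|^2/n)^{1/2}$, this difference is $O(\rho)+o(1)$.

We have $f_\rho(e_i)=\rho\,\mathrm{sgn}\,e_i^*$ unless $|e_i^*|\le\rho+\sqrt\rho$ or $|a_i-a_i^*|>\sqrt\rho$. These events have average probability $O(\sqrt\rho)+o(1)$. In the same norm, therefore,

$$\boldsymbol a-\boldsymbol a^*=\mu\rho\,\boldsymbol C\,\mathrm{sgn}\,\boldsymbol e^*+O(\rho^{5/4})+o(1).$$

By Taylor's formula, the right side of (17) equals

$$\frac{2\mu\rho^2}n\sum_{j<i}C_{ij}\,\mathrm E[\psi'(a_i^*)\,\mathrm{sgn}\,e_j^*]+O(\rho^{9/4})+o(1).$$

*The sign of the sum.* For odd $m$, put $t_m:=\mathrm E\,\mathrm{sgn}^{(m)}(e_j^*)=\mathrm Ep^{(m+1)}(a_i^*)$. This is twice the $(m-1)$th derivative at zero of the $\mathcal N(0,1+\zeta_*)$ density. Hence $t_m\ne0$ and $\zeta_*t_{m+2}=-\frac\mu2mt_m$. For odd $m\ge3$, integration by parts gives

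$$\mathrm E\psi^{(m+1)}(a_i^*)=\zeta_*t_{m+2}+(m+1-\mu)t_m=\big(m+1-\mu-\tfrac{m\mu}2\big)t_m .$$

In Mehler's formula, the even terms vanish by symmetry, and the term $m=1$ vanishes by the choice of $\lambda$. Thus

$$C_{ij}\,\mathrm E[\psi'(a_i^*)\,\mathrm{sgn}\,e_j^*]=-\sum_{m=3,5,\dots}\big(m+1-\mu-\tfrac{m\mu}2\big)\frac{t_m^2\zeta_*^m}{m!}\,C_{ij}^{m+1}.$$

Every bracket is at least $4-5\mu/2>0$, and every power of $C_{ij}$ is even. No cancellation is possible. Keeping only $m=3$, we find $c_\mu>0$ such that, for small $\rho$,

$$\zeta_n-\zeta\le-c_\mu\rho^2\kappa_n(\mu)+O(\rho^{9/4})+o(1). \tag{18}$$

If $\zeta_n\to\zeta$ for all small $\rho>0$, then (18) forces $\kappa_n(\mu)\to0$.

*Other stepsizes.* The function $\kappa_n$ is a polynomial in $\alpha$. For complex $\alpha$ with $|1-\alpha|<1$, the argument for (4) gives $|C_{ij}|\le1$ and $\sum_j|C_{ij}|^2\le(1-|1-\alpha|^2)^{-1}$. So the $\kappa_n$ are locally uniformly bounded in this disc. By Vitali's theorem, convergence to zero on an interval implies convergence to zero on $(0,2)$. Together with Theorem 2, this proves the characterization.

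**Theorem 3.** *Assume (e) and fix $\sigma>0$. The following statements are equivalent.*

1. *$\kappa_n(\alpha)\to0$ for every $\alpha\in(0,2)$.*
2. *The conclusion of Theorem 2 holds for every odd $g$ and symmetric noise satisfying (a) and (b).*
3. *In $\mathcal N(0,\sigma^2)$ noise, the time-averaged MSE of HSPA converges to the root $J>\sigma^2$ of (15) for all $\mu\in(0,2)$ and $\rho\ge0$.*
4. *The convergence in 3 holds for every $\mu$ in some open subinterval of $(0,8/5)$ and all sufficiently small $\rho>0$.*

**Remark 3.** Inequality (18) also gives the direction of the error. If $\mu<8/5$ and $\liminf\kappa_n(\mu)>0$, then (15) strictly overestimates the limiting MSE for every sufficiently small $\rho>0$.

## 4. EXAMPLES

For random inputs independent of the noise, we apply the theorems conditionally on the input. Limits are then understood in probability.

### 4.1. Independent Regressors

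**Proposition 1.** *Let the regressors be i.i.d., and put $\chi:=N\,\mathrm E(\boldsymbol z_0^\top\boldsymbol z_1)^4$. If $\chi\to0$, then $\kappa_n(\alpha)\to0$ for every $\alpha\in(0,2)$, and (a)–(c) imply (d). If (e) holds and $\mathrm E\boldsymbol z_0\boldsymbol z_0^\top=\boldsymbol I/N$, then statement 3 of Theorem 3 holds if and only if $\chi\to0$.*

*Proof.* Fix $i$. For $j<i$, both $C_{ij}$ and $S_{ij}$ have the form $\boldsymbol z_i^\top\boldsymbol q_j$, where the $\boldsymbol q_j$ are independent of $\boldsymbol z_i$ and $\sum_j\boldsymbol q_j\boldsymbol q_j^\top\preceq K\boldsymbol I$. For $\boldsymbol C$ this is (4). For $\boldsymbol S$, the $\boldsymbol q_j$ are the covariances of the state at time $i$ with the earlier outputs, so the sum is at most $\|\boldsymbol S\|\boldsymbol P_i$.

Hence $\sum_{j,p}(\boldsymbol q_j^\top\boldsymbol q_p)^4\le KN$. The Cauchy–Schwarz inequality for tensors gives

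$$\mathrm E\sum_j(\boldsymbol z_i^\top\boldsymbol q_j)^4\le\|\mathrm E\boldsymbol z_i^{\otimes4}\|_F\ \mathrm E\Big\|\sum_j\boldsymbol q_j^{\otimes4}\Big\|_F\le K\sqrt\chi .$$

For the converse, take $\alpha=1/2$. Jensen's inequality over the intermediate regressors gives $\mathrm EC_{ij}^4\ge(1-\frac1{2N})^{4(i-j-1)}\chi/N$. Summing over lags up to $N$ yields $\mathrm E\kappa_n(1/2)\ge(1-N/n)\chi/16$. Since $\kappa_n(1/2)$ is bounded, (18) completes the proof. ∎

For example, let each regressor have $k$ entries $\pm k^{-1/2}$, with uniformly random positions and signs. Then $k^{-2}\le\chi\le k^{-2}+3/N$. Under (e), formula (15) is thus asymptotically exact for all parameters precisely when $k\to\infty$, however slowly.

### 4.2. The Binary Delay Line

The closest agreement in the experiments of [1] was for a binary delay line. This input meets the criterion.

**Proposition 2.** *Let $\boldsymbol z_i=N^{-1/2}(s_i,\dots,s_{i-N+1})^\top$ with i.i.d. uniform signs $s_i$, $i\in\mathbb Z$. If $N\to\infty$, then $\mathrm E\kappa_n(\alpha)\to0$ for every $\alpha\in(0,2)$.*

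*Proof.* Take $\alpha_i\equiv\alpha$ and $\beta:=\alpha(2-\alpha)$. By stationarity, it suffices to show that $\sum_{i\ge1}\mathrm EC_{i0}^4\to0$.

On a window of $m=TN$ steps with $T$ fixed, let $\boldsymbol U$ have rows $\boldsymbol z_i^\top$. Let $\boldsymbol L$ be the strictly lower triangular part of $\boldsymbol U\boldsymbol U^\top$, and put $\boldsymbol M:=\boldsymbol I+\alpha\boldsymbol L$. On this window, $\alpha\boldsymbol C=\boldsymbol I-\boldsymbol M^{-1}$, so $\|\boldsymbol M^{-1}\|\le K$.

*Moments.* Let $\boldsymbol F$ be a product of $k$ factors $\boldsymbol L$ or $\boldsymbol L^\top$. Then $N^kF_{ij}$ is a sum of products of $2k$ signs. Given $i$, a term is determined by the positions of its signs. These lie in an interval of length $(T+1)N$, and their alternating sum is $i-j$. A product of signs has nonzero mean only if its positions coincide in pairs. When $i\ne j$, the alternating-sum constraint removes one free position. Counting pairings gives

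$$0\le\mathrm EF_{ii}\le(2k-1)!!\,(T+1)^k,\qquad \mathrm EF_{ij}^2\le(4k-1)!!\,(T+1)^{2k}/N\quad(i\ne j). \tag{19}$$

Bonami's lemma [17] states that $\mathrm EF^4\le9^d(\mathrm EF^2)^2$ for a polynomial of degree $d$ in independent signs. Hence $\mathrm EF_{ij}^4=O(N^{-2})$ for $i\ne j$.

*Short lags.* Let $\pi_N$ be the expected symmetrized singular value distribution of $\boldsymbol M$. By (19), its $2k$th moment is at most $K^k(2k)!$. Any subsequential limit $\pi$ therefore has an exponential moment, so polynomials are dense in $L^2(\pi)$. These measures are supported away from zero, and their moments converge along the subsequence.

Approximate $1/t$ by an odd polynomial $tq(t^2)$, and put $\boldsymbol F:=q(\boldsymbol M^\top\boldsymbol M)\boldsymbol M^\top$. For any $\epsilon>0$, we can arrange that $\mathrm E\|\boldsymbol M^{-1}-\boldsymbol F\|_F^2\le\epsilon m$ eventually along the subsequence. Since $|C_{ij}|\le1$,

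$$C_{ij}^4\le KF_{ij}^4+K(\boldsymbol M^{-1}-\boldsymbol F)_{ij}^2\qquad(i\ne j).$$

Thus $\mathrm E\sum C_{ij}^4=o(m)$ on the window. By stationarity, $\sum_{i\le TN/2}\mathrm EC_{i0}^4\to0$ for every $T$.

*Long lags.* Put $r_t:=\mathrm E\|\boldsymbol\Phi_{2tN,0}\|_F^2/N$, which is nonincreasing. Averaging over $N$ consecutive starting times and using both parts of (4) gives

$$\sum_{i\ge(2t+1)N}\mathrm EC_{i0}^2\le r_t/\beta^2 .$$

Take the window of $2N$ steps starting at $2tN$, and write $\boldsymbol\Phi:=\boldsymbol\Phi_{2tN,0}$. The matrix $\boldsymbol A:=\boldsymbol M^{-1}\boldsymbol U\boldsymbol\Phi$ has rows $\boldsymbol z_i^\top\boldsymbol\Phi_{i,0}$. Hence $\beta\,\mathrm E\|\boldsymbol A\|_F^2=N(r_t-r_{t+1})$.

Let $\boldsymbol U_2$ be $\boldsymbol U$ with its first $N$ rows set to zero. It is independent of $\boldsymbol\Phi$, and $\mathrm E\boldsymbol U_2^\top\boldsymbol U_2=\boldsymbol I$. Since $\|\boldsymbol\Phi\|\le1$,

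$$Nr_t=\mathrm E\,\mathrm{tr}\big[(\boldsymbol M^\top\boldsymbol U_2\boldsymbol\Phi)^\top\boldsymbol A\big]\le\big(\mathrm E\|\boldsymbol M^\top\boldsymbol U_2\|_F^2\ \mathrm E\|\boldsymbol A\|_F^2\big)^{1/2}.$$

By (19), $\mathrm E\|\boldsymbol M^\top\boldsymbol U_2\|_F^2\le\mathrm E[\|\boldsymbol M\boldsymbol M^\top\|_F\|\boldsymbol U\boldsymbol U^\top\|_F]\le KN$. So $r_t^2\le K(r_t-r_{t+1})$, and $tr_t^2\le K$ uniformly in $N$. Letting $t\to\infty$ finishes the proof. ∎

### 4.3. Inputs That Fail the Criterion

Since $C_{i,i-1}=\boldsymbol z_i^\top\boldsymbol z_{i-1}$, persistent correlation between consecutive regressors violates the criterion. Cycling through an orthonormal basis is perfectly white and also violates it, because $C_{i,i-N}=1$.

Even near-orthogonality of *all* pairs of regressors is not enough. Let $N$ be even and $n=N^2$. Present an orthonormal basis, then $N/2$ uniformly random orthonormal vectors, and let $\boldsymbol\Pi$ project onto their span. Next present the image of the basis under $\boldsymbol I-2\boldsymbol\Pi$, and continue with fresh random vectors.

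By concentration on the orthogonal group, all inner products of distinct regressors tend to zero uniformly, in probability. However, the entry of $\boldsymbol C$ linking a basis vector $\boldsymbol z$ to its image is

$$\boldsymbol z^\top(\boldsymbol I-2\boldsymbol\Pi)(\boldsymbol I-\alpha\boldsymbol\Pi)\boldsymbol z\to\alpha/2 .$$

A positive fraction of the rows contain such an entry. By Remark 3, (15) fails for this input when $\mu<8/5$ and $\rho>0$ is small.

## 5. CONCLUDING REMARKS

For the filters of Table 1, the Gaussian assumption yields the correct learning curve on time average whenever the linearized filter satisfies the fourth-power condition (d). For constant-norm regressors in steady state, vanishing of the NLMS quantity (1) is necessary and sufficient for the Takahashi–Yamada formula to be asymptotically exact at all parameter values.

The proof of sufficiency gives no rate and no statement about a prescribed time instant. The converse concerns a range of parameters, so it does not exclude accidental agreement at a single pair $(\mu,\rho)$. Bounded or discontinuous nonlinearities fall outside assumption (b) and are not treated.

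## REFERENCES

[1] N. Takahashi and I. Yamada, "Steady-state performance of hyperslab projection algorithm," in *Proc. IEEE ICASSP*, 2008.

[2] A. H. Sayed, *Fundamentals of Adaptive Filtering*, Wiley, 2003.

[3] D. L. Duttweiler, "Adaptive filter performance with nonlinearities in the correlation multiplier," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 30, 1982.

[4] T. Y. Al-Naffouri and A. H. Sayed, "Transient analysis of adaptive filters with error nonlinearities," *IEEE Trans. Signal Processing*, vol. 51, 2003.

[5] M. V. S. Lima and P. S. R. Diniz, "Steady-state MSE performance of the set-membership affine projection algorithm," *Circuits Syst. Signal Process.*, vol. 32, 2013.

[6] J. A. Bucklew, T. G. Kurtz, and W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[7] G. Ben Arous, R. Gheissari, and A. Jagannath, "High-dimensional limit theorems for SGD: Effective dynamics and critical scaling," in *Proc. NeurIPS*, 2022.

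[8] E. Collins-Woodfin and E. Paquette, "High-dimensional limit of one-pass SGD on least squares," arXiv:2304.06847, 2023.

[9] H. J. Butterweck, "Traveling-wave model of long LMS filters," in *Least-Mean-Square Adaptive Filters*, S. Haykin and B. Widrow, Eds., Wiley, 2003, pp. 35–78.

[10] J. J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," MIT Res. Lab. Electron., Tech. Rep. 216, 1952.

[11] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[12] R. Dudeja, Y. M. Lu, and S. Sen, "Universality of approximate message passing with semirandom matrices," *Ann. Probab.*, vol. 51, 2023.

[13] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[14] L. Lei, P. J. Bickel, and N. El Karoui, "Asymptotics for high dimensional regression M-estimates: Fixed design results," *Probab. Theory Related Fields*, vol. 172, 2018.

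[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[16] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, 1970.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
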